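# Competing with the Best k Solutions in Min-max-min Robust Optimization under Discrete Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** In min-max-min robust optimization, $k$ solutions of a combinatorial problem with $n$ variables are prepared in advance, and the cheapest one is used once the costs are known. For convex uncertainty sets, the problem becomes tractable when $n+1$ solutions may be prepared. We determine what replaces this result for an arbitrary list of $m$ nonnegative cost vectors, assuming that $k\ge2$ is fixed and that the deterministic problem is given by an optimization oracle.

For fixed $\varepsilon\in(0,1]$, we compute in oracle-polynomial time $n^{O(k\log k/\varepsilon)}$ solutions, a number independent of $m$, whose worst-case cost is within a factor $1+\varepsilon$ of that of the best $k$ solutions. For any constant factor larger than $k$, already $O(n^{k-1}\log m)$ solutions suffice. The exponent $k-1$ is optimal: every oracle-polynomial algorithm needs $\Omega((n/\log n)^{k-1})$ solutions to guarantee any finite factor. In the same model, no polynomial in $n$ suffices for factor one, even if $k=2$.

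**Keywords** Robust Optimization · $k$-Adaptability · Discrete Uncertainty · Oracle Complexity

## 1 Introduction

Routes, networks and assignments often have to be planned before their costs are known. We consider problems of the form

$$\min_{x\in X}c^\top x,\tag{M}$$

where $X\subseteq\{0,1\}^n$ and the vector $c$ is only known to lie in an uncertainty set $U$. The classical robust counterpart [17] commits to a single solution:

$$\min_{x\in X}\max_{c\in U}c^\top x.\tag{M$^2$}$$

Building on the concept of $k$-adaptability [3,16], Buchheim and Kurtz [6] proposed to prepare $k$ solutions and to choose among them after the costs are revealed:

$$\min_{x^{(1)},\dots,x^{(k)}\in X}\ \max_{c\in U}\ \min_{j=1,\dots,k}c^\top x^{(j)}.\tag{M$^3$}$$

The central result on this model is that additional solutions remove its computational difficulty when $U$ is convex. Although (M³) is NP-hard for every fixed $k$, one can compute $n+1$ solutions that are as good as any other number of solutions, using only linear optimization over $X$ and $U$ [6]. Kurtz obtained guarantees for intermediate values of $k$ [18] and bounds on the number of solutions in more general two-stage models [19].

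For a finite set $U$ of $m$ scenarios, Buchheim and Kurtz [7] point out that this approach breaks down, since passing to the convex hull of $U$ changes the problem. They prove NP-hardness for fixed $k$, and they give pseudopolynomial algorithms and approximation schemes for several classical problems when $m$ is fixed. Further complexity results for discrete sets appear in [12,21].

This leaves open whether additional solutions also help under discrete uncertainty. One can always prepare one solution per scenario, but $m$ may be very large, for instance when $U$ consists of historical observations. We therefore ask how many solutions an efficient algorithm must prepare in order to compete with the best $k$, and whether this number can be bounded independently of $m$.

For $k=1$, the convex theory applies, and Chen et al. [9] give related guarantees with approximate oracles. For $k\ge2$, we know of no earlier answer. That an approximate solution with more candidates may beat an exact solution with fewer also motivates the partitioning methods in [22]. Work on solution portfolios treats structured classes of objectives [15] or the expected value of the best solution [11].

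In this paper, we answer the question for nonnegative costs and fixed $k\ge2$. Given an oracle for (M) and a fixed integer $d\ge1$, we compute in oracle-polynomial time at most $(n+1)n^{d(k-1)}$ solutions whose value is at most $k^{1/d}$ times the optimum of (M³). No structure of $X$ is needed, and an approximate oracle only contributes its own factor. Together with our lower bounds, this gives the following numbers of solutions for oracle-polynomial algorithms.

| Factor | Sufficient | Necessary |
|---|---|---|
| any constant $\alpha>k$ | $O(n^{k-1}\log m)$ | $\Omega((n/\log n)^{k-1})$ |
| $1+\varepsilon$, for small fixed $\varepsilon$ | $n^{O(k\log k/\varepsilon)}$ | also $n^{\Omega(\varepsilon^{-1/3})}$, and $n^{\Omega(\varepsilon^{-1/2})}$ if $k\ge3$ |
| $1$ | $m$ | more than any polynomial in $n$ |

These lower bounds need no complexity assumption, but they use specially constructed sets $X$. For the shortest path, spanning tree and assignment problems, we prove that $n^{\Omega(k)}$ solutions are necessary if the Projection Games Conjecture holds and $\mathrm P\ne\mathrm{NP}$.

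The closest earlier ideas come from learning theory. Blum and Singh [4] learn $k$-term DNF formulas by formulas with polynomially many terms, which is analogous to our problem when the optimum is zero. Balcan et al. [1] approximate a maximum of linear functions by a power sum and expand it into monomials. For a minimum, we use negative powers and clear denominators, in the spirit of [2]. We then turn the resulting polynomial inequality into feasible solutions, using the ellipsoid method as in [8]. The oracle lower bounds use a conditioning argument from [13].

After fixing notation in Section 2, we prove the main lower bounds in Section 3. Section 4 contains the algorithm. In Section 5, we derive the approximation scheme and study its dependence on $\varepsilon$.

## 2 Preliminaries

Throughout, $X$ is nonempty and $U\subset\mathbb Z^n_+$ is an explicit list of $m\ge2$ scenarios. Rational costs can be scaled to integers. We write $[k]=\{1,\dots,k\}$, and for nonempty $Y\subseteq X$ we set

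$$\operatorname{val}(Y)=\max_{c\in U}\min_{x\in Y}c^\top x,\qquad \operatorname{opt}_k=\min_{|Y|\le k}\operatorname{val}(Y).$$

An *$(\alpha,K)$-algorithm* returns a set $Y\subseteq X$ with $|Y|\le K$ and $\operatorname{val}(Y)\le\alpha\operatorname{opt}_k$. A randomized algorithm must do so with probability at least $1/2$.

For a rational number $\beta\ge1$, a *$\beta$-oracle* receives $c\in\mathbb Q^n_+$ and returns some $x\in X$ whose cost is at most $\beta$ times the optimum of (M). An *exact oracle* returns an optimal solution for every cost vector, even if some entries are negative. Unless stated otherwise, oracles are exact. An algorithm is *oracle-polynomial* if it accesses $X$ only through the oracle and runs in polynomial time, counting each call as one step.

The following example shows why the convex approach fails, and it suggests a remedy.

*Example 1* Let $X$ consist of the unit vectors $e_1,e_2,e_3$, and let $U=\{(0,3,1)^\top,(3,0,1)^\top\}$. Then $\operatorname{opt}_2=0$. The method of [6] minimizes $\max_{c\in U}c^\top x$ over $\operatorname{conv}(X)$ and decomposes the minimizer into feasible solutions. Here the unique minimizer is $e_3$, which has value one.

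Now average the scenarios with weights proportional to their first entry. The optimal solution for this average is $e_2$. Weighting by the second entry produces $e_1$. Thus one member of the optimal pair is found by emphasizing the scenarios in which the other is expensive. $\square$

## 3 Complexity

We first give a general construction of oracle lower bounds. It starts from $k$ functions of which one is always small, although each is large on average even after a few variables have been fixed.

**Definition 1** Let $r,t\ge1$ be integers and let $0\le a\le b$. A *$(k,r,t)$-gadget with bounds $a,b$* consists of an alphabet $\Sigma$ of size $\sigma\ge2$, an integer $\ell\ge\max\{r,t\}$, and functions

$$f_j(z)=\sum_{S\subseteq[\ell],\ |S|=r}f_{j,S}(z_S),\qquad z\in\Sigma^\ell,\ j\in[k],$$

where all $f_{j,S}$ take nonnegative integer values, such that

1. $\min_j f_j(z)\le a$ for every $z\in\Sigma^\ell$;
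2. if fewer than $t$ variables are fixed arbitrarily and the others are chosen independently and uniformly, then every $f_j$ has expectation strictly greater than $b$.

Nonnegative integer terms depending on fewer than $r$ variables are allowed, since they can be absorbed into some $f_{j,S}$.

**Theorem 1** *Fix a $(k,r,t)$-gadget with bounds $a,b$, and let $\alpha a\le b$. Consider a possibly randomized $(\alpha,K(n))$-algorithm making at most $T(n)\ge2$ calls to an exact oracle. Then*

$$K(n)=\Omega\Big(\big(n^{1/r}/\log T(n)\big)^t\Big).$$

*This holds even if the algorithm has unlimited computing time and only has to handle instances with $m\le n^{\ell/r}$ whose cost entries are bounded by the largest value of the $f_{j,S}$.*

*Proof* We hide $k$ good solutions among a large set of decoys. Each decoy is useful in only a few scenarios, but the oracle almost always has an optimal decoy to return.

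*Parameters.* Let $F=\max_j\sum_{S}\sum_{s\in\Sigma^S}f_{j,S}(s)$. Choose a multiple $H$ of $\sigma^r$ such that

$$HE-F>Hb\tag{1}$$

for each of the finitely many expectations $E$ in Condition 2. Put

$$\gamma=(1+1/H)^{1/r},\qquad R=\lceil\log_\gamma(8kT)\rceil=O(\log T).$$

Let $N$ be the largest integer with $k\binom{\ell}{r}(N\sigma)^rH\le n$. Then $N=\Theta(n^{1/r})$, and we may assume $N\ge3$.

*Feasible sets.* A *word* $\omega$ assigns a symbol of $\Sigma$ to each position in $[\ell]\times[N]$. A *feature* is a triple $\varphi=(S,i,s)$ with $S\subseteq[\ell]$, $|S|=r$, $i\in[N]^S$ and $s\in\Sigma^S$. The word $\omega$ *has* this feature if $\omega_{g,i_g}=s_g$ for all $g\in S$.

For every $j\in[k]$ and every feature $\varphi$, introduce a block $(j,\varphi)$ of $H$ binary variables. Any remaining variables are fixed to zero. Let $x^j(\omega)$ be the vector that is one on all blocks $(j,\varphi)$ such that $\omega$ has $\varphi$, and zero elsewhere.

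For a partial word $\rho$, let $\pi_\rho(\varphi)$ be the probability that a uniformly random completion of $\rho$ has $\varphi$. Note that $H\pi_\rho(\varphi)$ is an integer. If $\rho$ fixes at most $R$ positions, a binary vector is a *decoy of type $(j,\rho)$* if it vanishes outside the blocks with first index $j$, and the number of ones in each block $(j,\varphi)$ differs from $H\pi_\rho(\varphi)$ by at most one. Let $X_0$ be the set of all decoys, and let

$$X_\omega=X_0\cup\{x^1(\omega),\dots,x^k(\omega)\}.$$

*Scenarios.* For each $i\in[N]^\ell$, define a scenario $c^i$ that assigns cost $f_{j,S}(s)$ to every variable of the block $(j,(S,i_S,s))$, for all $j,S,s$. All other costs are zero. There are at most $N^\ell\le n^{\ell/r}$ scenarios, and they do not depend on $\omega$. We have

$$(c^i)^\top x^j(\omega)=Hf_j(\omega_{1,i_1},\dots,\omega_{\ell,i_\ell}),$$

so Condition 1 gives $\operatorname{opt}_k\le Ha$ for every $X_\omega$.

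Consider a decoy of type $(j,\rho)$. If $\rho$ fixes fewer than $t$ of the positions $(g,i_g)$, then its cost in scenario $c^i$ exceeds $Hb$ by (1). The fraction of indices $i$ for which at least $t$ of these positions are fixed is at most $\binom{\ell}{t}(R/N)^t$. Hence

$$Y\subseteq X_0,\quad\operatorname{val}(Y)\le Hb\quad\Longrightarrow\quad|Y|\ge\binom{\ell}{t}^{-1}(N/R)^t.\tag{2}$$

*A single oracle call.* We claim that for all $c\in\mathbb R^n$ and $j\in[k]$, the set

$$A=\Big\{\omega: c^\top x^j(\omega)<\min_{x\in X_0}c^\top x\Big\}$$

has probability at most $\gamma^{-R}$ under the uniform distribution. Suppose that $\Pr[A]>\gamma^{-R}$. Choose a partial word $\rho$, with domain $I$ as large as possible, such that

$$\Pr[\omega\text{ extends }\rho\mid A]\ge(\gamma/\sigma)^{|I|}.$$

The empty partial word satisfies this inequality, so $\rho$ exists. The left-hand side is at most $\sigma^{-|I|}/\Pr[A]$, which implies $|I|<R$.

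Let $A'$ consist of the words in $A$ that extend $\rho$. By the maximality of $I$, every assignment to a nonempty set $J$ of positions outside $I$ has probability less than $(\gamma/\sigma)^{|J|}$ conditional on $A'$. For $|J|\le r$, the conditional distribution on $J$ thus has density at most $\gamma^r=1+1/H$ with respect to the uniform distribution. The total variation distance between the two is then at most $1/H$. Consequently,

$$\big|\Pr[\omega\text{ has }\varphi\mid A']-\pi_\rho(\varphi)\big|\le1/H\quad\text{for all }\varphi.\tag{3}$$

Let $y$ be the average of $x^j(\omega)$ over $A'$. On block $(j,\varphi)$, it has the constant value $y_\varphi=\Pr[\omega\text{ has }\varphi\mid A']$. In each such block, place $\lfloor Hy_\varphi\rfloor$ or $\lceil Hy_\varphi\rceil$ ones at uniformly random locations, choosing between the two numbers so that the mean is $Hy_\varphi$. The resulting random vector has expectation $y$. By (3) and the integrality of $H\pi_\rho(\varphi)$, it is always a decoy of type $(j,\rho)$. Thus $y\in\operatorname{conv}(X_0)$. But $A'\subseteq A$ implies $c^\top y<\min_{x\in X_0}c^\top x$, a contradiction. This proves the claim.

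*The whole algorithm.* Let the oracle for $X_\omega$ return the lexicographically first optimal decoy whenever some decoy is optimal. Suppose that $K(n)$ is smaller than the bound in (2). Fix the random bits of the algorithm, and run it for at most $T$ calls with the corresponding oracle for $X_0$. By the claim, the run on $X_\omega$ is identical except for a fraction of at most $kT\gamma^{-R}\le1/8$ of the words.

On all other words, the algorithm returns the same set $Y$. To be a correct answer, $Y$ must have at most $K(n)$ elements and value at most $\alpha Ha\le Hb$. By (2), it must then contain a vector outside $X_0$. Such a vector belongs to $X_\omega$ for at most one word, since $x^j(\omega)$ determines both $j$ and $\omega$.

The algorithm therefore succeeds on a fraction of at most $1/8+\sigma^{-\ell N}\le1/4$ of the words. Averaging over its random bits yields a word on which it succeeds with probability at most $1/4$, a contradiction. $\square$

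**Corollary 1** *For fixed $k\ge2$ and any $\alpha\ge1$, every oracle-polynomial $(\alpha,K(n))$-algorithm has $K(n)=\Omega((n/\log n)^{k-1})$. This holds even for randomized algorithms and for instances with $m\le n^{k-1}$ and costs in $\{0,1\}$.*

*Proof* Let $\Sigma=[k]$ and $\ell=k-1$, and let $f_j(z)$ count the entries of $z$ that equal $j$. Some symbol is missing from $z$, so $\min_jf_j(z)=0$. If fewer than $k-1$ variables are fixed, every $f_j$ has expectation at least $1/k$. This is a $(k,1,k-1)$-gadget with $a=b=0$. The instances have size polynomial in $n$, so Theorem 1 applies with $\log T=O(\log n)$. $\square$

On these instances, preparing a separate solution for every scenario is thus optimal up to logarithmic factors, although $k$ solutions would suffice.

The same pigeonhole argument applies to classical problems. An instance of *Label Cover* consists of a bipartite graph $(A,B,E)$, a probability distribution on $E$, alphabets $\Sigma_A$ and $\Sigma_B$, and maps $\pi_e:\Sigma_A\to\Sigma_B$. A labeling $(a_u)_{u\in A},(b_v)_{v\in B}$ satisfies $e=(u,v)$ if $\pi_e(a_u)=b_v$. The value of the instance is the largest probability with which a labeling satisfies a random edge.

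Let $N$ bound the size of the graph and of the alphabets. Dinur and Steurer [10] proved that, for every constant $C>0$, it is NP-hard to distinguish value $1$ from value at most $(\log N)^{-C}$. The Projection Games Conjecture [20] implies that the same holds with $N^{-\xi}$ in place of $(\log N)^{-C}$, for some $\xi>0$.

**Theorem 2** *Assume $\mathrm P\ne\mathrm{NP}$, and fix $k\ge2$, $\alpha\ge1$ and $C>0$. For the shortest path and spanning tree problems on multigraphs, and for the assignment problem, there is no deterministic polynomial-time $(\alpha,(\log n)^C)$-algorithm. If the Projection Games Conjecture holds, there is no such algorithm with $n^{\kappa(k-1)}$ solutions either, where $\kappa>0$ is an absolute constant.*

*Proof* Given a Label Cover instance, introduce an item $(u,a,j)$ for all $u\in A$, $a\in\Sigma_A$ and $j\in[k]$. A feasible solution selects exactly one item for each $u$.

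Choose a prime $p$ with $k\le p\le2k$, and embed $[k]$ into $\mathbb F_p$. Embed $\Sigma_B$ into $\mathbb F_p^s$ with $s$ minimal, and let $\mathcal H$ be the set of affine maps $\mathbb F_p^s\to\mathbb F_p$. This set has polynomial size, and a random member takes pairwise independent uniform values.

For $v\in B$ and $h\in\mathcal H$, let $c^{v,h}$ assign cost one to $(u,a,j)$ if $h(\pi_e(a))=j$ for some edge $e=(u,v)$, and cost zero otherwise. The scenarios are all sums of $k-1$ such vectors.

If a labeling satisfies all edges, let $x^{(j)}$ select the items $(u,a_u,j)$. Then $(c^{v,h})^\top x^{(j)}>0$ only if $j=h(b_v)$. Each scenario therefore charges at most $k-1$ of these $k$ solutions, so $\operatorname{opt}_k=0$.

Now let the value be at most $\delta$, and let $x$ select the items $(u,a_u,j_u)$. Put $L_v=\{\pi_e(a_u):e=(u,v)\in E\}$. Labeling every $v$ uniformly from $L_v$ shows that $\mathbb E[1/|L_v|]\le\delta$, where $v$ is the endpoint in $B$ of a random edge.

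For fixed $v$ and each $b\in L_v$, choose a neighbor $u(b)$ whose label projects to $b$. The events $h(b)=j_{u(b)}$ are pairwise independent and have probability $1/p$ each. By Chebyshev's inequality, the probability that none occurs is at most $p/|L_v|$. Hence

$$\Pr_{v,h}\big[(c^{v,h})^\top x=0\big]\le p\delta\le2k\delta.$$

Taking $k-1$ independent pairs $(v,h)$, we see that every set of solutions with value zero has at least $(2k\delta)^{-(k-1)}$ elements.

To obtain a shortest path or spanning tree instance, represent the items of each $u$ by parallel edges and join these bundles in series. To obtain an assignment instance, take for each $u$ a balanced complete bipartite graph with the items of $u$ on one side, and $u$ together with dummy nodes on the other. The edges at $u$ carry the item costs, and all other edges have cost zero.

In each case, $n\le k^2N^3$. For large $N$, the choices $\delta=(\log N)^{-C-1}$ and $\delta=N^{-\xi}$ prove the two assertions, the second with $\kappa=\xi/4$. $\square$

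## 4 Oracle-Polynomial Algorithms

Fix integers $k,d\ge1$ and put $D=d(k-1)$. Let $\mathcal Q$ be the set of monomials of degree $D$ in the $n$ entries of a cost vector, so that $|\mathcal Q|\le n^D$. The algorithm uses these monomials as weights on the scenarios, as in Example 1. It rests on the following inequality.

**Lemma 1** *Let $u_1,\dots,u_k>0$ and $w_j=\prod_{l\ne j}u_l^d$. Then*

$$\sum_{j=1}^kw_ju_j\le k^{1/d}\Big(\min_lu_l\Big)\sum_{j=1}^kw_j.$$

*Proof* After dividing by $\prod_lu_l^d$, we may replace $w_j$ by $u_j^{-d}$. Let $W=\sum_ju_j^{-d}$. Concavity of $s\mapsto s^{1-1/d}$ gives

$$\sum_j u_j^{1-d}\le k\,(W/k)^{1-1/d}=k^{1/d}\,W^{-1/d}\,W.$$

Finally, $W^{-1/d}\le\min_lu_l$. $\square$

For the next two lemmas, assume that $0\notin X$ and that all cost entries are strictly positive. Both assumptions are removed in the proof of Theorem 3. Let $\Delta\subset\mathbb R^U$ be the simplex of probability distributions on $U$. For $p\in\Delta$ and $q\in\mathcal Q$, define the averaged scenario

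$$c^{p,q}=\frac{\sum_{c\in U}p_c\,q(c)\,c}{\sum_{c\in U}p_c\,q(c)}.$$

**Lemma 2** *For every $p\in\Delta$, there is a monomial $q\in\mathcal Q$ such that*

$$\min_{x\in X}(c^{p,q})^\top x\le k^{1/d}\operatorname{opt}_k.$$

*Proof* Let $x^{(1)},\dots,x^{(k)}$ be optimal for (M³). Expand

$$\prod_{l\ne j}\big(c^\top x^{(l)}\big)^d=\sum_{q\in\mathcal Q}g_{j,q}\,q(c).$$

The coefficients $g_{j,q}$ do not depend on $c$. They are nonnegative and not all zero. Applying Lemma 1 to $u_j=c^\top x^{(j)}$ and averaging with respect to $p$ yields

$$\sum_{j,q}g_{j,q}\sum_{c\in U}p_c\,q(c)\big(c^\top x^{(j)}-k^{1/d}\operatorname{opt}_k\big)\le0.$$

Thus one of the inner sums is nonpositive. For the corresponding pair $(j,q)$, we have $(c^{p,q})^\top x^{(j)}\le k^{1/d}\operatorname{opt}_k$. $\square$

The optimal solutions determine only the coefficients $g_{j,q}$, and the algorithm never needs to know them. It simply tries all monomials. This search takes the place of the enumeration of all partitions of $U$ in [7].

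We use the ellipsoid method in the following form [14, Theorem 6.4.1]. Suppose that a rational polyhedron in $\mathbb R^m$ can be described by inequalities of encoding length at most $\phi$ each. Given $m$, $\phi$ and a separation oracle, a deterministic algorithm decides whether the polyhedron is empty, in oracle-polynomial time in $m$ and $\phi$.

For an integer threshold $\theta$, we apply this method to the inequalities defining $\Delta$ and to inequalities of the form

$$\sum_{c\in U}p_c\,q(c)\,(c^\top x-\theta)\ge0,\qquad q\in\mathcal Q,\ x\in X.\tag{4}$$

All of them have polynomial encoding length. A point $p\in\Delta$ violates (4) exactly if $(c^{p,q})^\top x<\theta$.

---

**Algorithm 1** Test of a threshold $\theta$

**Input:** strictly positive scenarios $U$, a $\beta$-oracle for $X$, an integer $\theta\ge1$

**Output:** "failure", or points $y_q$ given as convex combinations of feasible solutions

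1. Set $\mathcal R:=\emptyset$ and run the ellipsoid method in $\mathbb R^U$. Answer each separation query $p$ as follows.
   - If $p\notin\Delta$, answer with a violated inequality of $\Delta$.
   - Otherwise, obtain a solution $x_q$ from the oracle for each cost vector $c^{p,q}$, $q\in\mathcal Q$. If $(c^{p,q})^\top x_q<\theta$ for some $q$, add $(q,x_q)$ to $\mathcal R$ and answer with its inequality (4). If there is no such $q$, **return** "failure".
2. By linear programming, find a probability vector $\lambda$ on $\mathcal R$ with
$$\sum_{(q,x)\in\mathcal R}\lambda_{q,x}\,q(c)\,(c^\top x-\theta)<0\quad\text{for all }c\in U.\tag{5}$$
3. For each $q$ with $\lambda_q:=\sum_x\lambda_{q,x}>0$, **return** $y_q:=\sum_x(\lambda_{q,x}/\lambda_q)\,x$.

---

**Lemma 3** *Algorithm 1 runs in oracle-polynomial time, and it does not fail if $\theta>\beta k^{1/d}\operatorname{opt}_k$. Whenever it does not fail, every $c\in U$ satisfies $c^\top y_q<\theta$ for some returned point $y_q$.*

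*Proof* If $\theta>\beta k^{1/d}\operatorname{opt}_k$, the monomial from Lemma 2 always gives a violated inequality, so the algorithm does not fail.

For arbitrary $\theta$, every answer in Step 1 cuts off the query point. All answers are therefore valid for the empty polyhedron. Unless a failure occurs first, the ellipsoid method stops after polynomially many steps and reports emptiness. The same answers are valid for the polyhedron defined by $\Delta$ and the inequalities recorded in $\mathcal R$. As the method is deterministic, this polyhedron is empty as well.

Thus every $p\in\Delta$ strictly violates a recorded inequality. By compactness of $\Delta$ and the minimax theorem, a vector $\lambda$ satisfying (5) exists. It is found by minimizing the largest left-hand side of (5), which is a linear program of polynomial size.

Grouping the terms of (5) gives $\sum_q\lambda_q\,q(c)\,(c^\top y_q-\theta)<0$. At least one summand is negative, which proves the last assertion. $\square$

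**Theorem 3** *Let $k,d\ge1$ be fixed. Given a list $U\subset\mathbb Z^n_+$ of $m$ scenarios and a $\beta$-oracle for $X$, a deterministic oracle-polynomial algorithm computes*

*(a) a set $Y\subseteq X$ with*

$$|Y|\le(n+1)\,n^{d(k-1)}\quad\text{and}\quad\operatorname{val}(Y)\le\beta k^{1/d}\operatorname{opt}_k;$$

*(b) for any given rational $\varepsilon\in(0,1]$, a set $Y\subseteq X$ with*

$$|Y|\le\Big(1+\frac{2\ln m}{\varepsilon}\Big)n^{d(k-1)}\quad\text{and}\quad\operatorname{val}(Y)\le(1+\varepsilon)\,\beta k^{1/d}\operatorname{opt}_k.$$

*Proof* Call the oracle with the all-ones vector $\mathbf 1$. If $0\in X$, it returns $0$, and $Y=\{0\}$ proves both assertions. So assume $0\notin X$.

Let $\zeta=\beta$ in case (a) and $\zeta=(1+\varepsilon)\beta$ in case (b). Write $\zeta=\zeta_1/\zeta_2$ with positive integers, and put

$$B=\max_{c\in U}\|c\|_1,\qquad L=2(n+1)\,d\,k\,\zeta_1^d\,(B+1)^{d-1}.$$

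Replace each $c$ by the strictly positive vector $\bar c=Lc+\mathbf 1$. The new optimum satisfies $\overline{\operatorname{opt}}_k\le L\operatorname{opt}_k+n\le LB+n$.

We apply Algorithm 1 to the new instance within a binary search. Maintain integers $\theta_0<\theta_1$ such that $\theta_0\le\beta k^{1/d}\,\overline{\operatorname{opt}}_k$ and the test succeeds for $\theta_1$. Initially, $\theta_0=0$ and $\theta_1=\lceil\beta k(LB+n)\rceil+1$. By Lemma 3, any failed threshold may replace $\theta_0$. When $\theta_1=\theta_0+1$, we have a successful threshold

$$\theta\le\beta k^{1/d}\,(L\operatorname{opt}_k+n+1).\tag{6}$$

Consider the points $y_q$ returned for this threshold.

For (a), use Carathéodory's theorem to express each $y_q$ as a convex combination of at most $n+1$ of the solutions in its given representation. This amounts to finding a basic feasible solution of an explicit linear system. Let $Y$ contain all solutions obtained in this way. If $\bar c^\top y_q<\theta$, then one of the solutions representing $y_q$ costs less than $\theta$. Hence $Y$ has value less than $\theta$ in the new instance.

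For (b), assign each scenario to a monomial $q$ with $\bar c^\top y_q<\theta$. Fix $q$ and draw $x$ with probability $\lambda_{q,x}/\lambda_q$. By Markov's inequality, each scenario assigned to $q$ satisfies $\bar c^\top x<(1+\varepsilon)\theta$ with probability at least $\varepsilon/(1+\varepsilon)$. Therefore some $x$ in the support satisfies this inequality for at least that fraction of the assigned scenarios. Find such an $x$ by inspection, add it to $Y$, delete these scenarios, and repeat. No scenario assigned to $q$ remains after

$$1+\Big\lfloor\frac{\ln m}{\ln(1+\varepsilon)}\Big\rfloor\le1+\frac{2\ln m}{\varepsilon}$$

rounds. Doing this for all $q$ gives a set of value less than $(1+\varepsilon)\theta$ in the new instance.

In both cases, the size bound follows from $|\mathcal Q|\le n^D$. Let $V$ be the value of $Y$ in the original instance, and let $\eta=(n+1)/L\le1$. Since $\bar c\ge Lc$, inequality (6) gives $V\le\zeta k^{1/d}(\operatorname{opt}_k+\eta)$. Using $\operatorname{opt}_k\le B$, we obtain

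$$(\zeta_2V)^d\le k\zeta_1^d\big(\operatorname{opt}_k^d+d\eta(B+1)^{d-1}\big)=k\zeta_1^d\operatorname{opt}_k^d+\tfrac12.$$

Both $(\zeta_2V)^d$ and $k\zeta_1^d\operatorname{opt}_k^d$ are integers, so the term $\frac12$ can be dropped. This proves $V\le\zeta k^{1/d}\operatorname{opt}_k$. $\square$

**Corollary 2** *Fix $k\ge2$ and $\alpha>k$. An oracle-polynomial $(\alpha,O(n^e\log m))$-algorithm exists if and only if $e\ge k-1$.*

*Proof* For sufficiency, apply Theorem 3(b) with $d=\beta=1$ and a fixed rational $\varepsilon\le\alpha/k-1$. Necessity follows from Corollary 1, whose instances have $\log m=O(\log n)$. $\square$

A set containing one solution per observed scenario need not be of any use for future scenarios. Since the size in Theorem 3(a) does not depend on $m$, the counting argument of [5] extends our guarantee to scenarios that have not been observed.

**Corollary 3** *Let $U^*\subseteq\mathbb Z^n_+$ be an arbitrary set for which some $k$ solutions have worst-case cost at most $\tau$. Let $P$ be any distribution on $U^*$, let $\delta\in(0,1)$, and put $K=(n+1)n^{d(k-1)}$. Apply Theorem 3(a) to at least $(nK+\ln(1/\delta))/\delta$ independent samples from $P$. With probability at least $1-\delta$, the resulting set $Y$ satisfies*

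$$P\Big(\min_{x\in Y}c^\top x>\beta k^{1/d}\tau\Big)\le\delta.$$

*Proof* The set $Y$ has cost at most $\beta k^{1/d}\tau$ on every sample. A fixed set that violates the displayed inequality has this property with probability at most $\delta e^{-nK}$. There are at most $2^{nK}$ nonempty sets of at most $K$ solutions, so a union bound proves the assertion. $\square$

## 5 Approximation Complexity

Increasing $d$ in Theorem 3 brings the factor arbitrarily close to that of the oracle. The approximation schemes in [7] return exactly $k$ solutions and require a fixed number of scenarios. The following scheme allows any number of scenarios and returns more solutions.

**Theorem 4** *Fix $k\ge2$ and $\varepsilon\in(0,1]$. Given a $\beta$-oracle and a list of nonnegative scenarios, one can compute in oracle-polynomial time $n^{O(k\log k/\varepsilon)}$ solutions of value at most $(1+\varepsilon)\beta\operatorname{opt}_k$.*

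*Proof* Apply Theorem 3(a) with $d=\lceil\ln k/\ln(1+\varepsilon)\rceil$. $\square$

**Corollary 4** *For fixed $k\ge2$ and $\varepsilon\in(0,1]$, and nonnegative costs, there is a polynomial-time $(1+\varepsilon,n^{O(k\log k/\varepsilon)})$-algorithm for the shortest path, spanning tree, perfect matching, minimum cut and minimum $s$-$t$-cut problems.*

*Proof* Each of these problems is solvable in polynomial time for nonnegative costs, so Theorem 4 applies with $\beta=1$. $\square$

For $k=1$, Theorem 3(a) matches the optimum with $n+1$ solutions. We finally show that the situation changes at $k=2$: in the oracle model, the exponent must grow polynomially with $1/\varepsilon$.

**Theorem 5** *Fix $k$, $\varepsilon\ge0$ and an integer $t\ge1$. Every possibly randomized oracle-polynomial $(1+\varepsilon,K(n))$-algorithm satisfies*

*(a) $K(n)=\Omega(n^{t/3}/\log^tn)$ if $k\ge2$ and $\varepsilon\le1/(1024t^3)$;*

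*(b) $K(n)=\Omega(n^{t/2}/\log^tn)$ if $k\ge3$ and $\varepsilon\le1/(65t^2)$.*

*Proof* By Theorem 1, it suffices to construct suitable gadgets. Since functions may be repeated, we may take $k=2$ in (a) and $k=3$ in (b). In both cases, let $\Sigma=\{-1,1\}$, $\ell=h^2$ and $s=\sum_{g=1}^{\ell}z_g$, with $h$ chosen below.

(a) Let $h=8t$, $\psi(s)=s(s-h)^2$ and $a=h^6+2h^5+h^4$. Define

$$f_1(z)=a-\psi(s),\qquad f_2(z)=f_1(-z).$$

With all indices ranging over $[\ell]$, we have

$$f_1(z)=\sum_{g,g',g''}(1-z_gz_{g'}z_{g''})+2h\sum_{g,g'}(1+z_gz_{g'})+h^2\sum_g(1-z_g).$$

Thus both functions have the required form with $r=3$. Since $\psi(s)\ge0$ for $s\ge0$, one of them is always at most $a$.

Fix fewer than $t$ variables, with sum $v$, and let $\ell'$ variables remain free. Then $|v|\le h/8$ and $\ell'\ge7h^2/8$. The sum of the free variables is symmetric with variance $\ell'$, so

$$\mathbb E[\psi(s)]=\psi(v)+\ell'(3v-2h)\le\frac{h^3}{8}-\frac{7h^2}{8}\cdot\frac{13h}{8}<-h^3.$$

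The same holds for $\psi(-s)$. We obtain a $(2,3,t)$-gadget with $b=a+h^3$. As $a\le2h^6$, we have $b/a\ge1+1/(2h^3)=1+1/(1024t^3)$.

(b) Let $h=4t$ and $a=h^4+h^2/4$. Define

$$f_1(z)=a+\frac{h^2}{2}-hs,\qquad f_2(z)=a+\frac{h^2}{2}+hs,\qquad f_3(z)=h^4+s^2.$$

The first two functions equal the nonnegative integer $a+h^2/2-h^3$ plus $h\sum_g(1\mp z_g)$. The third equals $\sum_{g,g'}(1+z_gz_{g'})$. Hence all three have the required form with $r=2$. They are at most $a$ if $s\ge h/2$, $s\le-h/2$ and $|s|\le h/2$, respectively.

After fixing fewer than $t=h/4$ variables, we have $|\mathbb E[s]|<h/4$ and $\mathbb E[s^2]\ge h^2-h/4>h^2/2$. All three expectations therefore exceed $b=a+h^2/4$. This is a $(3,2,t)$-gadget with $b/a=1+1/(4h^2+1)\ge1+1/(65t^2)$. $\square$

**Corollary 5** *For fixed $k\ge2$, there is no oracle-polynomial $(1,K(n))$-algorithm with $K$ bounded by a polynomial in $n$.*

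*Proof* Theorem 5(a) would apply to such an algorithm for every $t$. $\square$

Corollary 2 determines the optimal exponent for all factors larger than $k$. For factor $1+\varepsilon$, our bounds do not match: the exponent is at most $O(k\log k/\varepsilon)$, and it is at least $k-1$ and at least $\Omega(\varepsilon^{-1/3})$, or $\Omega(\varepsilon^{-1/2})$ if $k\ge3$. Its exact order remains open.
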